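# Sharpening the Connection between Width and Structure for Monotone Formulas and Intricate Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amarilli, Monet and Senellart proved that a monotone DNF (resp., CNF) of treewidth $k$, arity $a$ and degree $d$ needs d-SDNNFs (resp., SDNNFs) of size $2^{\Omega(k/(a^3d^2))}$. We determine the optimal worst-case exponent, up to an absolute constant, for all $a,d\ge4$ and large $k$. It is $k\log(ad)/(a^2d^2)$ for d-SDNNFs, and also for OBDDs when $k$ is the pathwidth. It is $k/(a^2d^2)$ for SDNNFs of monotone CNFs, and there the lower bound holds even for unstructured DNNFs. For structured circuits we then remove the degree hypothesis: the bound $2^{\Omega(k)}$ holds whenever the primal graph has bounded degeneracy. Last, we consider a fixed connected intricate query on an arity-2 signature. We raise the d-SDNNF lower bound for its lineage on any instance $I$ from $2^{\mathrm{tw}(I)^{\Omega(1)}}$ to the optimal $2^{\Omega(\mathrm{tw}(I))}$, and we prove the conjectured analogue for pathwidth and OBDDs.

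## 1 Introduction

One way to evaluate a query on a probabilistic database is to compile its lineage to a circuit on which probabilities are easy to compute, such as an OBDD or a deterministic structured decomposable negation normal form (d-SDNNF). Amarilli, Monet and Senellart [3] showed that the cost of compiling to a d-SDNNF is at most singly exponential in the treewidth.

They also proved a converse that applies to every monotone formula. If a monotone DNF (resp., CNF) has treewidth $k$, clauses of size at most $a$, and at most $d$ occurrences of each variable, then its d-SDNNFs (resp., SDNNFs) have size at least
$$2^{\lfloor k/(3a^3d^2)\rfloor}-1. \tag{1}$$
A similar bound relates OBDDs to pathwidth. With Capelli [2], they extended the CNF case to unstructured DNNFs, for constant $a$ and $d$. To our knowledge these are the best treewidth bounds that cover all such formulas. The recent lower bounds on unstructured d-DNNFs [15, 22] concern particular DNFs.

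The paper [3] asks whether its hypotheses on arity and degree can be weakened. It also conjectures a pathwidth version of its application to lineages. We address both questions.

Our first contribution (Section 3) improves the exponent of (1) for deterministic circuits by a factor of order $a\log(ad)$.

**Result 1 (Theorems 5 and 14).** *Let $\varphi$ be a monotone DNF or CNF of treewidth $k$, arity at most $a$ and degree at most $d$. Every d-SDNNF for $\varphi$ has size at least $(ad)^{\lfloor k/(24a^2d^2)\rfloor/4}-1$. The same holds for OBDD width when $k$ is the pathwidth. For all $a,d\ge4$, the exponent is optimal up to an absolute factor as $k\to\infty$.*

Our second contribution (Section 4) treats circuits that need not be deterministic or structured. The unstructured bound of [2] measures a rectangle by its number of models, which makes the hidden constant exponentially small in the arity. We obtain a polynomial dependence, and it is the right one.

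**Result 2 (Theorems 8 and 14).** *Every DNNF for a monotone CNF of treewidth $k$, arity at most $a$ and degree at most $d$ has size at least $2^{k/(23a^2d^2)}$. For all $a,d\ge4$, the exponent is optimal up to an absolute factor as $k\to\infty$, even for SDNNFs.*

We have not optimized the absolute constants, so the gain over (1) is asymptotic in $a$ and $d$.

All these bounds become trivial when one variable occurs in many clauses. Our third contribution (Section 5) replaces the degree by the degeneracy of the primal graph. It covers, for instance, all monotone formulas whose primal graph is planar or excludes a fixed minor.

**Result 3 (Theorems 11 and 15).** *Let $\varphi$ be a monotone DNF (resp., CNF) of treewidth $k$ and arity at most $a$, whose primal graph is $\Delta$-degenerate. Every d-SDNNF (resp., SDNNF) for $\varphi$ has size at least $2^{\Omega_a(k/\Delta^{a-1})}-1$, whatever the degree. For fixed $a$, the dependence on $\Delta$ is optimal.*

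We also show that Result 3 is false for unstructured circuits, and that a weaker bound survives when the primal graph only excludes a fixed biclique.

Our fourth contribution (Section 7) concerns the *intricate* queries of [1]. The lower bound of [3] on their lineages is $2^{\Omega(\mathrm{tw}(I)^{1/c})}$, where the constant $c$ comes from the grid minor theorem [10]. We avoid that theorem. This removes the root and also proves the pathwidth conjecture of [3].

**Result 4 (Theorem 17).** *Fix a connected intricate $\mathrm{UCQ}^{\neq}$ on an arity-2 signature. On every instance $I$, its lineage needs d-SDNNFs of size $2^{\Omega(\mathrm{tw}(I))}$ and OBDDs of width $2^{\Omega(\mathrm{pw}(I))}$. No exponent of larger order holds for all instances.*

## 2 Preliminaries

**Formulas.** A *formula* is a monotone DNF or CNF on a variable set $V$. We view clauses as sets of variables and assume, as in [3], that no clause includes another. We also assume that every variable occurs, and that some clause has at least two variables. The *arity* is the largest size of a clause. The *degree* is the largest number of clauses containing one variable.

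The *primal graph* joins two variables when they share a clause. Its treewidth and pathwidth are written $\mathrm{tw}(\varphi)$ and $\mathrm{pw}(\varphi)$. A graph is *$\Delta$-degenerate* if its vertices can be ordered so that each has at most $\Delta$ later neighbors.

A set $U\subseteq V$ is *free* if it includes no clause. A DNF is false exactly when its set of true variables is free. A CNF is true exactly when its set of false variables is free.

**Circuits.** An NNF is a circuit of $\wedge$- and $\vee$-gates over literals and constants. Its size $|D|$ counts gates and wires. It is a *DNNF* if the inputs of each $\wedge$-gate mention disjoint sets of variables. It is *deterministic* (prefix "d-") if the inputs of each $\vee$-gate are mutually exclusive.

A *v-tree* is a rooted full binary tree whose leaves are the variables. An *SDNNF* is a DNNF with binary $\wedge$-gates, together with a v-tree, such that the two inputs of each $\wedge$-gate draw their variables from the two respective children of some node. An *OBDD* is a decision diagram that reads variables in a fixed order. Its *width* is the largest number of nodes reached by the valuations of one prefix of the order. An OBDD translates to a d-SDNNF of linear size.

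**Cuts.** A *cut* is a set $X\subseteq V$, and we always write $Y=V\setminus X$. The cuts *of* an SDNNF are the sets of leaves below the nodes of its v-tree. The cuts of an OBDD are the prefixes of its order.

The *matrix* of a Boolean function at $X$ lists its values, with rows indexed by valuations of $X$ and columns by valuations of $Y$. A *rectangle* at $X$ is the product of a set of rows and a set of columns.

**Fact 1** ([17, Theorem 3], [6, Theorem 13]). *If $X$ is a cut of an SDNNF $D$, then the models of $D$ are a union of at most $|D|$ rectangles at $X$. If $D$ is deterministic, the rectangles can be taken disjoint, so the matrix at $X$ has rank at most $|D|$.*

Ranks are over the reals. At a cut of an OBDD, the number of distinct rows, and hence the rank, is at most the width.

For a formula, let $M_X[U,U']$ be $1$ if $U\cup U'$ is free and $0$ otherwise, where $U\subseteq X$ and $U'\subseteq Y$. For a CNF this is its matrix at $X$, up to reindexing. For a DNF it is the entrywise complement, so the two ranks differ by at most one.

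**Width.** We use two classical characterizations.

**Fact 2** ([20, 4]). *Let $G$ be a graph.*

1. *There is a map $\beta$, called a haven, that sends each set $Z$ of at most $\mathrm{tw}(G)$ vertices to a component of $G-Z$, with $\beta(Z')\subseteq\beta(Z)$ whenever $Z\subseteq Z'$.*
2. *Suppose that $w$ cops, who may be placed on and removed from vertices at will, can capture an invisible robber who runs arbitrarily fast along cop-free paths. Then $\mathrm{pw}(G)<w$.*

Let $\mathrm{mm}(X)$ be the size of a largest matching between $X$ and $Y$ in the primal graph. The next lemma is known [23, 18, 16]. We recall a proof because Section 7 adapts it.

**Lemma 3.** *Every v-tree has a cut with $\mathrm{mm}(X)\ge\mathrm{tw}(\varphi)/3$. Every variable order has a prefix with $\mathrm{mm}(X)\ge\mathrm{pw}(\varphi)/2$.*

*Proof.* Let $m\ge1$ be the largest value of $\mathrm{mm}(X)$ over the cuts considered. By König's theorem, a set $Z_X$ of at most $m$ vertices covers the edges between $X$ and $Y$. After deleting $Z_X$, each component lies in $X$ or in $Y$.

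Suppose that $\mathrm{tw}(\varphi)\ge3m$. The property $\beta(Z_X)\subseteq X$ holds at the root. It fails at a leaf $v$, because $\beta(Z_{\{v\}}\cup\{v\})$ is nonempty. So it holds at some node and fails at both children. Applying $\beta$ to the union of the three covers gives the empty set, a contradiction.

For an order, let $v$ follow the prefix $X$. The cops move from $Z_X$ to $Z_X\cup Z_{X\cup\{v\}}\cup\{v\}$, and then to $Z_{X\cup\{v\}}$. This keeps the robber outside the growing prefix, so $2m+1$ cops capture him. ∎

**Isolated families.** A clause is *split* by $X$ if it meets both $X$ and $Y$. Split clauses $C_1,\dots,C_\ell$ form an *isolated family* if:

- their union includes no other clause;
- each $C_i$ has variables $x_i\in X$ and $y_i\in Y$ that belong to no other $C_j$.

This relaxes the dncpi-sets of [1, 3], whose clauses must be disjoint.

Let $\mathrm{DISJ}_\ell$ be the matrix indexed by $T,T'\subseteq[\ell]$ whose entry is $1$ if $T\cap T'=\emptyset$, and $0$ otherwise. It is a Kronecker power of an invertible $2\times 2$ matrix, so it has rank $2^\ell$. Covering its ones takes $2^\ell$ rectangles, since no all-ones rectangle contains two of the entries $(T,[\ell]\setminus T)$.

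**Lemma 4.** *If $X$ has an isolated family of size $\ell$, then $\mathrm{DISJ}_\ell$ is a submatrix of $M_X$. Hence, among representations of $\varphi$ having $X$ as a cut, $2^\ell-1$ is a lower bound on d-SDNNF size, on OBDD width, and, if $\varphi$ is a CNF, on SDNNF size.*

*Proof.* Let $U_0$ be the union of the family, minus all the $x_i$ and $y_i$. The set $U_0\cup\{x_i:i\in T\}\cup\{y_i:i\in T'\}$ is free exactly when $T\cap T'=\emptyset$. The bounds follow from Fact 1 and the remarks after it. ∎

## 3 Lower Bounds on d-SDNNFs and OBDDs

**Theorem 5.** *Let $\varphi$ be a monotone DNF or CNF of arity at most $a$ and degree at most $d$, and let*
$$f(k)=(ad)^{\lfloor k/(24a^2d^2)\rfloor/4}-1.$$
*Every d-SDNNF for $\varphi$ has size at least $f(\mathrm{tw}(\varphi))$. Every OBDD for $\varphi$ has width at least $f(\mathrm{pw}(\varphi))$.*

The proof of (1) finds one independent set in an exclusion graph of degree about $a^2d^2$. We gain a factor $a$ by using a sparser graph. We gain the logarithm by using many of its independent sets at once.

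**Scattered sets.** Choose an ordering of each clause. Let $\Gamma$ be the graph on $V$ that joins two variables when they are consecutive in some clause. Two distinct clauses *conflict* if they intersect or are joined by an edge of $\Gamma$. A set of clauses is *scattered* if no two of them conflict. Put $K=2ad^2$.

**Lemma 6.** *Each clause conflicts with at most $K-1$ others. If $S$ is scattered, every nonempty subset of $\bigcup S$ that is connected in $\Gamma$ lies within one clause of $S$. In particular, the only clauses included in $\bigcup S$ are those of $S$.*

*Proof.* At most $a+2a(d-1)\le2ad$ variables lie in a clause $C$ or are adjacent to it in $\Gamma$. At most $K$ clauses contain one of them, counting $C$ itself. The second claim holds because the clauses of $S$ are disjoint and no edge of $\Gamma$ joins two of them. The third follows because every clause is connected in $\Gamma$ and no clause includes another. ∎

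**Bounding the rank.** By Fact 1 and Lemma 3, Theorem 5 follows from the next lemma.

**Lemma 7.** *Let $m=\mathrm{mm}(X)$ and $t=\lfloor m/(4aK)\rfloor$. Then $M_X$ has rank at least $(ad)^{t/4}$.*

*Proof.* The empty set is free, so we may assume $t\ge1$. Define $\Gamma$ by listing, in each clause, the variables of $X$ before those of $Y$.

Let $N$ be the number of split clauses. Let $W$ be the set of variables of $X$ that occur in a split clause, so $|W|\ge m$ and $N\ge m/a$. Put $\tau=\sqrt{ad}$. Call $x\in W$ *light* if it occurs in at most $\tau$ split clauses.

*Two easy cases.* A greedy choice gives a scattered set of at least $N/K$ split clauses. It is an isolated family by Lemma 6, so the rank is at least $2^{N/K}\ge16^t$. This suffices if $ad\le81$.

If at least half of $W$ is not light, then $N\ge\tau m/(2a)$. The rank is then at least $2^{2\tau t}\ge(ad)^{t/4}$.

We therefore assume that $\tau>9$ and that at least $m/2$ variables are light.

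*Choosing the clauses.* Let $B_0$ be the set of split clauses that contain a light variable, so $|B_0|\ge m/(2a)$. Choose a light variable $x_C$ in each $C\in B_0$.

For $C,C'\in B_0$, possibly equal, write $C\to C'$ if some split clause $E$ satisfies $x_C\in E$ and $E\cap Y\subseteq C'$. Given $C$, there are at most $\tau$ choices of $E$, and then at most $d$ choices of $C'$. The average in-degree is therefore at most $\tau d$. Let $B\subseteq B_0$ consist of the clauses of in-degree at most $2\tau d$. Then $|B|\ge m/(4a)\ge tK$.

Let $\mathcal F$ be the family of scattered $t$-element subsets of $B$. Choosing their elements one at a time gives
$$|\mathcal F|\ge\frac{tK\cdot(t-1)K\cdots K}{t!}=K^t.$$

*A sparse matrix.* For $S\in\mathcal F$, put $X_S=X\cap\bigcup S$ and $Y_S=Y\cap\bigcup S$. For $S,S'\in\mathcal F$, define
$$A[S,S']=\sum_{T\subseteq S}(-1)^{|T|}\,M_X\big[X_S\setminus\{x_C:C\in T\},\ Y_{S'}\big].$$
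This matrix is obtained from $M_X$ by combining rows and selecting columns, so its rank is at most that of $M_X$. When $S'=S$, Lemma 6 shows that only the term $T=S$ is nonzero. Thus $A[S,S]=\pm1$.

Suppose that $A[S,S']\ne0$, and let $C\in S$. Some clause $E\subseteq X_S\cup Y_{S'}$ contains $x_C$, since otherwise the terms for $T$ and $T\cup\{C\}$ would cancel for each $T\not\ni C$. If $E$ were included in $X_S$, it would belong to $S$, whose clauses are all split. So $E$ is split. By our choice of orderings, $E\cap Y$ is connected in $\Gamma$, so it lies within one $C'\in S'$. Hence $C\to C'$.

It follows that $S$ consists of in-neighbors of members of $S'$, and there are at most $2\tau dt$ of these. Using $\binom nt\le(en/t)^t$, each column of $A$ has at most $(2e\tau d)^t$ nonzero entries. No row of $A$ is zero, so the supports of a basis of columns cover all rows. Therefore
$$\operatorname{rank}A\ge\Big(\frac{K}{2e\tau d}\Big)^t=(\tau/e)^t\ge\tau^{t/2}=(ad)^{t/4},$$
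where we used $\tau>e^2$. ∎

## 4 Lower Bounds on DNNFs

**Theorem 8.** *Let $\varphi$ be a monotone CNF of treewidth $k$, arity at most $a$ and degree at most $d$. Every DNNF for $\varphi$ has size at least $2^{k/(23a^2d^2)}$.*

As in [19, 5, 2], we cover the models by few rectangles and show that each rectangle is small. The new ingredient is the distribution that measures them.

**Covering by rectangles.** The following argument is standard [6, 2].

**Lemma 9.** *If $D$ is a DNNF for $\varphi$, then the models of $\varphi$ are a union of at most $|D|^2$ rectangles, each at some cut $X$ with $\mathrm{mm}(X)\ge k/3$.*

*Proof.* Propagate constants and make all $\wedge$-gates binary. On each wire entering an $\vee$-gate, conjoin $x\vee\neg x$ for each variable $x$ that occurs below the gate but not below that input. If $D$ has $s$ gates and $w$ wires, then $|V|\le s$. The new circuit has at most $s+2|V|+|V|w\le(s+w)^2$ gates.

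A *trace* starts at the output and keeps both inputs of each $\wedge$-gate and one input of each $\vee$-gate. It is a tree with exactly one literal for each variable, so it describes a model. Every model has a trace.

Let $X_g$ be the set of variables below a gate $g$. The models having a trace through $g$ form a rectangle at $X_g$, because the parts of two traces below $g$ can be exchanged.

Suppressing the unary nodes of a trace gives a v-tree, whose cuts are the sets $X_g$ for $g$ in the trace. By Lemma 3, every trace contains a gate with $\mathrm{mm}(X_g)\ge k/3$. The rectangles of these gates give the cover. ∎

**A distribution on models.** Define scattered sets using arbitrary orderings of the clauses. Draw a scattered set $S$ with probability proportional to $K^{-|S|}$; this is the hard-core distribution of the conflict graph. In each $C\in S$, independently choose a uniform *witness* $v_C\in C$.

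Let $\nu$ be the valuation whose false variables are $\bigcup_{C\in S}(C\setminus\{v_C\})$. By Lemma 6, $\nu$ is a model of $\varphi$. In each $C\in S$, the witness is the only true variable.

**Lemma 10.** *If $R$ is a rectangle at $X$ that contains only models of $\varphi$, then*
$$\Pr[\nu\in R]\le\exp\big(-\mathrm{mm}(X)/(eaK)\big).$$

*Proof.* For each clause $C$, there is one side, $X$ or $Y$, on which every valuation of $R$ has a true variable of $C$. Otherwise we could combine a row and a column of $R$ to falsify $C$. If $\nu\in R$ and $C\in S$, then $v_C$ must lie on that side. Given $S$, this has probability at most $1-p_C$, where
$$p_C=\min(|C\cap X|,|C\cap Y|)/a.$$
Each edge of a matching between $X$ and $Y$ lies in some clause, and $C$ contains at most $ap_C$ of these edges. Hence $\sum_Cp_C\ge\mathrm{mm}(X)/a$.

For $u\in[0,1]$, let
$$P(u)=\sum_{S\text{ scattered}}\ \prod_{C\in S}\frac{1-up_C}{K}.$$
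We have shown that $\Pr[\nu\in R]\le P(1)/P(0)$.

Let $P_C(u)$ be the same sum, restricted to the sets that avoid $C$ and all clauses conflicting with $C$. At most $K$ clauses are avoided, each of weight at most $1/K$. So $P(u)\le(1+1/K)^KP_C(u)\le eP_C(u)$, and
$$-P'(u)=\sum_C\frac{p_C}{K}P_C(u)\ge\frac{\mathrm{mm}(X)}{eaK}\,P(u).$$
Integrating $P'/P$ over $[0,1]$ gives the claim. ∎

**Concluding the proof.** The rectangles of Lemma 9 have total probability at least $1$. By Lemma 10, $|D|^2\ge\exp(k/(6ea^2d^2))$. Since $12e\ln2<23$, Theorem 8 follows. ∎

## 5 Lower Bounds for Unbounded Degree

**Theorem 11.** *Let $\varphi$ be a monotone DNF (resp., CNF) of arity at most $a$ whose primal graph is $\Delta$-degenerate. Put $c=6ae^a(\Delta+1)^{a-1}$. Every d-SDNNF (resp., SDNNF) for $\varphi$ has size at least $2^{\mathrm{tw}(\varphi)/c}-1$. Every OBDD for $\varphi$ has width at least $2^{\mathrm{pw}(\varphi)/c}-1$.*

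Clauses are cliques of the primal graph, so we may always take $a\le\Delta+1$. Bounded degeneracy is thus the only hypothesis, and it is implied by bounded arity and degree.

Every formula has a d-SDNNF of size $|\varphi|\,2^{O(\mathrm{tw}(\varphi))}$ [3] and an OBDD of width $2^{O(\mathrm{pw}(\varphi))}$ [7]. The characterizations of [3] therefore extend as follows.

**Corollary 12.** *For monotone DNFs and CNFs whose primal graph has bounded degeneracy, the least OBDD width is $2^{\Theta(\mathrm{pw}(\varphi))}$. The least d-SDNNF size lies between $2^{\Omega(\mathrm{tw}(\varphi))}$ and $|\varphi|\,2^{O(\mathrm{tw}(\varphi))}$.*

In arity two, isolated families are induced matchings, and the argument reduces to known ones [23, 9]. In higher arity all split clauses may share a variable, so disjoint clauses no longer suffice.

**Private pairs.** Fix a cut $X$ and a matching $x_1y_1,\dots,x_my_m$ across it, with $m=\mathrm{mm}(X)$. Choose a clause $C_i\supseteq\{x_i,y_i\}$ for each $i$. Draw an arc from $i$ to $j\ne i$ when $C_i$ meets $\{x_j,y_j\}$.

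Out-degrees are at most $a-2$. By Turán's theorem, there is a set $I$ of at least $m/(2a)$ indices that spans no arc. For $i\in I$, the variables $x_i$ and $y_i$ belong to no other $C_j$ with $j\in I$. It remains to thin out $I$ until the union of its clauses includes no further clause.

*Proof of Theorem 11.* We use random separation, in the spirit of [8]. Partition $V$ into blocks: the pairs $\{x_i,y_i\}$ for $i\in I$, and singletons. Form a set $U$ by taking each block independently with probability $p=1/(\Delta+1)$.

Fix an order witnessing degeneracy. Keep $i\in I$ if $C_i\subseteq U$ and no variable of $C_i$ has a later neighbor in $U\setminus C_i$. The clause $C_i$ is a union of at most $a-1$ blocks, and the second condition excludes at most $a\Delta$ other blocks. So $i$ is kept with probability at least
$$p^{a-1}(1-p)^{a\Delta}\ge e^{-a}(\Delta+1)^{-(a-1)}.$$
Some choice of $U$ therefore keeps at least $3m/c$ indices.

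Let $E$ be a clause included in the union of the kept clauses. Its first variable $v$ belongs to some kept $C_i$. Its other variables are later neighbors of $v$ and lie in $U$, so they also belong to $C_i$. Thus $E\subseteq C_i$, and $E=C_i$.

The kept clauses form an isolated family, and Lemmas 3 and 4 conclude. ∎

**Excluding a biclique.** A weaker bound holds under a still weaker hypothesis.

**Proposition 13.** *Fix $t\ge2$. Let $\varphi$ be a monotone DNF (resp., CNF) of treewidth $k$ whose primal graph has no $K_{t,t}$ subgraph. Every d-SDNNF (resp., SDNNF) for $\varphi$ has size at least $2^{\Omega_t(k^{1/(2t^2)})}-1$. The same holds for OBDD width when $k$ is the pathwidth.*

*Proof.* The arity $a$ is less than $2t$. By the Erdős–Rado sunflower lemma [11], some $\ell=\Omega_t(m^{1/a})$ of the clauses $C_i$, $i\in I$, consist of a common core and pairwise disjoint petals.

By the Kővári–Sós–Turán theorem [13], the petals together span $O_t(\ell^{2-1/t})$ edges of the primal graph. Turán's theorem then gives $\Omega_t(\ell^{1/t})$ petals with no edge between any two of them.

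A clause included in the union of the core and these petals meets at most one petal. It is therefore one of the corresponding $C_i$. These clauses form an isolated family, and Lemmas 3 and 4 apply. ∎

The DNF $\bigvee_{i,j\le t}x_i\wedge y_j$ has primal graph $K_{t,t}$, treewidth $t$, and an OBDD of width at most $3$. So, for a class of primal graphs closed under subgraphs, large pathwidth forces large OBDD width exactly when the class omits some biclique.

## 6 Matching Upper Bounds

Our examples start from cubic graphs $H$ with $N$ vertices and treewidth at least $\gamma N$, where $\gamma>0$ is an absolute constant. Expanders provide such graphs for arbitrarily large $N$ [12].

The *$b$-fold blow-up* of $H$ replaces each vertex by a clique of size $b$, and each edge by all edges between the two cliques. Any graph containing it has treewidth $k$ satisfying
$$k+1\ge b\gamma N. \tag{2}$$
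Indeed, take a tree decomposition of that graph. Put a vertex of $H$ in each bag that contains its whole clique. Every clique of a graph lies in some bag, so this is a tree decomposition of $H$. Its bags have size at most $(k+1)/b$.

**Arity and degree.** The next theorem matches Theorems 5 and 8. It also covers the pathwidth statement, since $\mathrm{pw}\ge\mathrm{tw}$.

**Theorem 14.** *For all $a,d\ge4$, there are clause sets of arity at most $a$, degree at most $d$ and arbitrarily large treewidth $k$ such that:*

1. *the DNF and the CNF have OBDDs of size $2^{O(k\log(ad)/(a^2d^2))}$;*
2. *the CNF has an SDNNF of size $2^{O(k/(a^2d^2))}$.*

*The implied constants are absolute.*

*Proof.* Put $b=\lfloor a/4\rfloor$, $r=\lfloor d/4\rfloor$ and $L=br^2$. Using a proper 4-coloring, partition the vertices of $H$ into $g\le N/L+4$ independent sets of size at most $L$, called *groups*. Within each group, give the vertices distinct labels $(i,u,v)\in[b]\times[r]\times[r]$.

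Each group has its own variables. A vertex $w$ with label $(i,u,v)$ receives the set
$$A_w=\{c_{i,u,j}:j\in[b]\}\cup\{z_{w,j}:j\in[b]\}.$$
There are two kinds of clauses.

- Each edge $ww'$ of $H$ gives a *main clause* $A_w\cup A_{w'}$.
- Two vertices $w\ne w'$ of one group, with labels $(i,u,v)$ and $(i',u',v')$, give a *guard*. It is $\{c_{i,u,i'},c_{i',u',i}\}$ if $(i,u)\ne(i',u')$, and $\{z_{w,1},z_{w',1}\}$ otherwise. Repeated guards are kept once.

No guard lies within a single $A_w$, and the ends of an edge are in different groups. Hence no clause includes another. The arity is $4b$. Each variable occurs in at most $3r$ main clauses and $r$ guards.

The $z$-variables carry the $b$-fold blow-up of $H$. For large $N$, (2) gives
$$g=O(k/(b^2r^2))=O(k/(a^2d^2)).$$

Call $w$ *active* in a set $U$ if $A_w\subseteq U$. If $U$ includes no guard, then each group has at most one active vertex. In that case $U$ is free exactly when the active vertices are independent in $H$.

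For the first claim, read the variables group by group. Remember the valuation of the current group and the active vertex, if any, of each earlier group. Stop when a guard is found. This gives size $(L+1)^g\cdot O_{a,d}(N)$.

For the second claim, we cover the small independent sets of $H$ by few large ones, as in [14]. Select each vertex with probability $1/2$. Let $J$ be the independent set of selected vertices that have no selected neighbor. A given independent set of size at most $g$ is included in $J$ with probability at least $16^{-g}$.

At most $(L+1)^g$ independent sets have at most one vertex per group. By a union bound, some family of $O(16^g\,g\log(L+1))$ independent sets $J$ contains a superset of each of them.

The CNF is then the disjunction, over this family, of the following condition on the set $U$ of false variables: $U$ includes no guard, and all its active vertices lie in $J$. This condition can be checked separately in each group. So it has an OBDD of size $O_{a,d}(N)$, in an order that does not depend on $J$. The disjunction is an SDNNF of size $16^g\cdot O_{a,d}(N^2)$.

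Since $g\ge N/L$, the factors polynomial in $N$ are at most $2^g$ for large $N$. Both claims follow. ∎

**Degeneracy.** The power of $\Delta$ in Theorem 11 is also necessary.

**Theorem 15.** *For all $a\ge2$ and $\Delta\ge a+2$, there are monotone DNFs and CNFs of arity $a$, with a $\Delta$-degenerate primal graph and arbitrarily large treewidth $k$, that have OBDDs of size $2^{O_a(k/\Delta^{a-1})}$.*

*Proof.* Put $r=\lfloor\Delta/(a+2)\rfloor$. Take $a-2$ blocks of $r$ *selector* variables. An *address* consists of one selector from each block. Distribute the $3N/2$ edges of $H$ evenly among the $r^{a-2}$ addresses. Give each vertex of $H$ its own block of $r$ variables.

Every pair of variables within a block is a clause. For every edge $ww'$, we also take all clauses made of its address, one variable of $w$, and one variable of $w'$. No clause includes another. Ordering the selectors last shows that the degeneracy is at most $4r+(a-2)r\le\Delta$. By (2), $N=O(k/r)$.

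The OBDD reads the selectors first and then the other blocks one at a time. It stops if two variables of a block are in $U$. Otherwise at most one address is included in $U$. For each edge with that address, it remembers whether the block of the earlier endpoint meets $U$. The size is $2^{3N/(2r^{a-2})}\cdot O_{a,r}(N)$, which is $2^{O(k/r^{a-1})}$ for large $N$. ∎

**Structuredness.** In contrast with Theorem 8, Theorem 11 does not extend to unstructured circuits. We use selectors to choose the variable order, a familiar way of separating free from structured representations (see [9]).

**Proposition 16.** *There are monotone DNFs and CNFs of arity $3$ on $n$ variables, for arbitrarily large $n$, with a $6$-degenerate primal graph, treewidth $\Omega(n)$, and d-DNNFs of size $O(n)$.*

*Proof.* Color the edges of $H$ properly with five colors. Take the clauses $\{s_i,s_j\}$ for $1\le i<j\le5$, and $\{w,w',s_i\}$ for each edge $ww'$ of color $i$. The primal graph contains $H$. Ordering the $s_i$ last shows that it is $6$-degenerate.

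Under each of the 32 valuations of the $s_i$, the formula becomes constant or has pairwise disjoint clauses. It then has an OBDD of linear size. Branching on these valuations gives the d-DNNF. ∎

## 7 Application to Query Lineages

**Preliminaries.** Fix an *arity-2 signature*: relations are unary or binary, and at least one is binary. An *instance* $I$ is a finite set of facts. Its treewidth and pathwidth are those of its *Gaifman graph*, which joins distinct elements that share a fact.

A $\mathrm{UCQ}^{\ne}$ $Q$ is a union of Boolean conjunctive queries with inequalities, in which every variable occurs in a relational atom. We write $|Q|$ for its number of atoms. It is *connected* if the relational atoms of each disjunct are connected. Its *lineage* on $I$ is the Boolean function, with one variable per fact, that tells which subinstances satisfy $Q$. A *minimal match* is an inclusion-minimal such subinstance.

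A *line instance* is obtained from a simple path by putting one binary fact, in either direction, on each edge. Following [1, Definitions 8.4 and 8.5], $Q$ is *intricate* if every line instance with $2|Q|+2$ facts has a minimal match containing both middle facts.

**Result.**

**Theorem 17.** *Let $Q$ be a connected intricate $\mathrm{UCQ}^{\ne}$ on an arity-2 signature. Put $q=|Q|+1$, $h=(4q+1)(4q+3)$, and*
$$f(k)=2^{(k-h)/(6q+3)}-1.$$
*For every instance $I$, every d-SDNNF for the lineage of $Q$ on $I$ has size at least $f(\mathrm{tw}(I))$, and every OBDD for it has width at least $f(\mathrm{pw}(I))$.*

A linear exponent is the best possible for every such query. An instance with one fact per edge of a cubic expander has $O(\mathrm{tw}(I))$ facts. Its lineage therefore has an OBDD of size $2^{O(\mathrm{tw}(I))}$.

**Switches.** Let $G$ be the Gaifman graph. Represent each edge by one fact on its endpoints. A cut $X$ of the facts colors an edge *red* if its representative is in $X$, and *blue* otherwise. A *switch* is a simple path with $2q$ edges whose two middle edges have different colors.

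**Lemma 18.** *If a cut $X$ has $\ell$ vertex-disjoint switches, then the matrix of the lineage at $X$ has rank at least $2^\ell-1$.*

*Proof.* The representatives along the $j$-th switch form a line instance. It has a minimal match $M_j$ that contains its middle facts $x_j\in X$ and $y_j\in Y$. Set the other facts of the $M_j$ to true, and all facts outside the $M_j$ to false.

The $M_j$ have disjoint domains and $Q$ is connected, so any remaining minimal match lies within one $M_j$. By minimality it equals $M_j$. The lineage thus restricts to $\bigvee_jx_j\wedge y_j$, whose matrix is the complement of $\mathrm{DISJ}_\ell$. ∎

**Graphs without switches.** A *stretch* is a monochromatic simple path with $2q$ edges. A connected graph is *deep* if it has a simple path on $h$ vertices, and *shallow* otherwise.

**Lemma 19.** *Let $J$ be a connected red-blue graph with no switch. In every simple path of $J$ with $4q$ edges, the middle $2q$ edges form a stretch. If $J$ is deep, all its stretches have the same color.*

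*Proof.* Along a simple path, the color cannot change at a vertex that has at least $q$ edges on each side. This proves the first claim.

Take two vertex-disjoint stretches and a shortest path between them. Extend this path at each end by $q$ edges of the corresponding stretch. The result is a simple path on which the color cannot change, so the two stretches have the same color.

If $J$ is deep, it has $4q+3$ disjoint paths with $4q$ edges, and hence $4q+3$ disjoint stretches. Any two stretches cover at most $4q+2$ vertices, so both are disjoint from one of these. They therefore have the same color. ∎

We call this common color the *color of $J$*.

For a shallow graph we use a depth-first search tree. Its root-to-leaf paths have fewer than $h$ vertices, and every edge of the graph joins a vertex to one of its ancestors. So $h-1$ cops can sweep the graph by occupying these paths in turn.

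**Concluding the proof.** Fix a d-SDNNF or OBDD for the lineage, with a v-tree or order on all facts. Let $\ell$ be the largest number of vertex-disjoint switches at any of its cuts, and put $z=(2q+1)\ell$.

For each cut $X$, take a maximal family of disjoint switches and let $Z_X$ be its set of vertices. Then $|Z_X|\le z$, and $G-Z_X$ has no switch for the coloring of $X$. We show that $\mathrm{tw}(G)<3z+h$ for a v-tree, and that $\mathrm{pw}(G)<2z+h$ for an order. Theorem 17 then follows from Lemma 18 and Fact 1.

*Treewidth.* Suppose that $\mathrm{tw}(G)\ge3z+h$, and let $\beta$ be a haven.

We first claim that $\beta(Z)$ is deep whenever $|Z|\le3z$. Otherwise, take a depth-first search tree of $\beta(Z)$ and add its root to $Z$. The haven must then select the subtree of one child. Repeating this at most $h-1$ times leaves no component to select, a contradiction.

Give the v-tree node with cut $X$ the color of $\beta(Z_X)$ under the coloring of $X$. The root is red. A leaf is blue, since its cut makes at most one edge red. So some red node $X$ has two blue children $X_1$ and $X_2$.

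The component $\beta(Z_X\cup Z_{X_1}\cup Z_{X_2})$ is deep and lies in the components of all three nodes. Choose a simple path with $4q$ edges in it. By Lemma 19, its middle part is a stretch for each of the three colorings. It is red for $X$ and blue for $X_1$ and $X_2$. This contradicts $X=X_1\cup X_2$.

*Pathwidth.* Let $X_0,X_1,\dots$ be the prefixes, and write $Z_i=Z_{X_i}$. We maintain the following invariant: the cops occupy $Z_i$, and the robber is not in a deep component of $G-Z_i$ that is red for $X_i$. It holds for $i=0$, when no edge is red.

To advance, place further cops on $Z_{i+1}$. Then use $h-1$ more cops to sweep the shallow components of $G-(Z_i\cup Z_{i+1})$, one at a time.

If the robber is still at large, he is in a deep component $J$ of this graph. He has not left his component of $G-Z_i$, which contains $J$. That component is therefore deep, and it is blue by the invariant.

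The middle part of a simple path with $4q$ edges in $J$ is a stretch for both $X_i$ and $X_{i+1}$. The two colorings differ on at most one edge, so this stretch is blue for both. Hence the robber's component in $G-Z_{i+1}$ is deep and blue. Removing all cops outside $Z_{i+1}$ restores the invariant.

At the last prefix no edge is blue, so the robber has been captured. We used fewer than $2z+h$ cops, and Fact 2 gives $\mathrm{pw}(G)<2z+h$. ∎

## 8 Conclusion

For $a,d\ge4$, we have determined, up to absolute constants, the worst-case exponents in the lower bounds of [3] on monotone formulas. For structured circuits, bounded degeneracy can replace bounded arity and degree. For connected intricate queries on arity-2 signatures, the exponent is linear in the treewidth or pathwidth of the instance.

Two questions remain. First, our matching examples need $a,d\ge4$. In arity two, Theorem 11 gives the larger exponent $\Omega(k/d)$, and we have not examined the other small values. Second, all our bounds on DNFs assume structuredness. Unstructured d-DNNFs are now known to be large for particular DNFs [15, 22], but we do not know whether every monotone DNF of bounded arity and degree needs d-DNNFs of size $2^{\Omega(k)}$. For background on lineages and their role in query evaluation, see [21].
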